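# MINIMAX RATES FOR FUNCTIONAL ADDITIVE REGRESSION WHEN THE CONDITIONAL QUANTILES TOUCH

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study a location–scale form of functional additive quantile regression in which the error scale vanishes to order $\kappa\ge2$ at one value of a principal component score. The predictor is a fully observed Gaussian curve with separated eigenvalues of order $k^{-\beta}$, $\beta>1$. The location is a sum of nonconstant $r$-smooth functions, $r>3/2$, of at least two other specified scores. The standardized errors have mean zero, bounded variance and bounded density. For the mean squared error over a bounded range of the scores, we prove that the minimax rate is $h^{2\kappa}+h^{2\kappa-3}/n$, where $h=\max\{n^{-r/(\kappa+r)},n^{-2\beta/(2\kappa+2\beta-1)}\}$. This equals the rate with known scores if and only if $\kappa\ge2r$ and $2\kappa\beta\ge(2\kappa-1)r$. For $r=\beta=\kappa=2$, the minimax rate is $n^{-3/2}$ and the rate with known scores is $n^{-2}$, while estimators that are additive in the first $o(n)$ sample scores cannot beat $n^{-1}$.

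*Key words and phrases:* Additive quantile regression, functional data, heteroscedasticity, minimax lower bound, principal component analysis.

## 1. Introduction

Functional additive quantile regression describes the conditional quantiles of a scalar response $y$ through the principal component scores of a curve $X$. Let $(\lambda_k,\phi_k)$ be the eigenvalues and eigenfunctions of the covariance operator $\Sigma$ of $X$. Put $Z_k=\lambda_k^{-1/2}\langle X,\phi_k\rangle$ and $\zeta_k=\Phi(Z_k)$, where we take $\Phi$ to be the standard normal distribution function. Zhang, Lian, Li and Zhu (2021) study the model
$$Q_y(\tau|X)=\alpha(\tau)+\sum_{k=1}^s f_{k,\tau}(\zeta_k).\tag{1.1}$$
For fixed $s$ and $r$-smooth components, their estimator based on the relevant sample scores has squared error $O_p(n^{-2r/(2r+1)})$. This is the classical optimal rate for observed covariates (Stone (1985)), so estimating the scores costs nothing.

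Their theory requires a conditional error density that is bounded above. Their heteroscedastic simulation, Model 3, does not have one:
$$y=1.4+f_1(\zeta_1)+f_2(\zeta_2)+f_4(\zeta_4)+8(\zeta_3-1/3)^2\epsilon,\qquad\epsilon\sim N(0,1).\tag{1.2}$$
Here all conditional quantiles touch on the hyperplane $\zeta_3=1/3$. We ask how far the rate can be improved in such a model, and whether estimating the scores is still free.

To answer this, we consider
$$y=g(X)+\sigma(\zeta_p)\epsilon,\qquad g(X)=\sum_{k\in\mathcal S}f_k(\zeta_k),\qquad\sigma(t)\asymp|t-t_0|^\kappa,\tag{1.3}$$
with $p\notin\mathcal S$, $|\mathcal S|\ge2$ and $\kappa\ge2$. If $\epsilon$ is independent of $X$, then (1.1) holds at every level, with the same components $f_k$, $k\in\mathcal S$. If $\epsilon$ is also symmetric, $g$ is the conditional median. The restriction $\kappa\ge2$ is automatic when $\sigma$ is twice differentiable.

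For fully observed Gaussian curves, under the conditions of Section 3, we determine the minimax rate for $g$ over a bounded range of the scores, with no logarithmic gap. It is faster than $n^{-1}$, which no additive function of the first $o(n)$ sample scores can beat. For quadratic contact, as in (1.2), it is also polynomially slower than the rate with known scores. The loss comes from a small rotation that mixes a location eigenfunction with $\phi_p$. Such a rotation barely changes $g$ where the noise is small, but changes it much more elsewhere.

Additive mean regression on estimated scores was studied by Müller and Yao (2008), Zhu, Yao and Zhang (2014) and Wong, Li and Zhu (2019), with rates slower than $n^{-1}$. Efromovich (2013) shows how a scale that depends on an auxiliary covariate enters the minimax constant. In parametric models, unbounded error densities are known to change the rate itself (Ibragimov and Has'minskii (1981), Knight (1998)).

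The closest work we know is Baby, Das, Nagaraj and Netrapalli (2023). For $y=\langle w,x\rangle+\epsilon\langle f,x\rangle$ with $x\sim N(0,I_d)$, they obtain the minimax rate $1/n+(d/n)^2$ up to logarithms. Their term $1/n$ comes from the direction normal to the noiseless hyperplane, and our rotation term has the same geometric origin. In our problem, however, the size of this term is set by infinite-dimensional nuisance parameters. Moreover, the eigenfunctions are orthogonal, so the rotation moves the noiseless hyperplane and has infinite Fisher information. Our lower bound shows that the nuisance parameters can hide this motion exactly.

Section 2 constructs the estimator, and Section 3 states the rates. Section 4 returns to (1.2), and Section 5 lists open questions. The proofs follow as Supplementary Material.

## 2. Proposed Methodology

We observe $n$ independent copies of $(y,X)$ from (1.3). The set $\mathcal S$, of fixed size $q\ge2$, and the index $p$ are known, as are the constants $r,\beta,\kappa,L$ of Section 3. Everything else, including $t_0$, is unknown. For a fixed $A\ge1$, the loss is
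$$\mathcal L(\hat g)=E_X\Big[\{\hat g(X)-g(X)\}^2\,1\Big\{\max_{k\in\mathcal S}|Z_k|\le A\Big\}\Big],$$
where $X$ is a new curve. Define
$$h_1=n^{-r/(\kappa+r)},\quad h_2=n^{-2\beta/(2\kappa+2\beta-1)},\quad m=\lceil n\max(h_1,h_2)\rceil,\quad h=m/n,\quad\delta=h^\kappa.$$
These choices give
$$m^{-r}\le\delta,\qquad m^{1-2\beta}/n\le\delta^2.\tag{2.1}$$
Write $\varphi=\Phi'$, $u_k=\lambda_k^{-1/2}\phi_k$, and $\Gamma_\mu=\Gamma+\mu I$ for an operator $\Gamma$. The four steps below use independent subsamples. Replacing $n$ by $\lfloor n/4\rfloor$, we let each have size $n$. The constants $C_1,M,C_2$ are chosen large, in that order.

**Step 1: Candidate scores.** Compute $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$, its eigenpairs, and $\hat u_k=\hat\lambda_k^{-1/2}\hat\phi_k$. With $\mu=m^{-\beta}$ and $k\in\mathcal S\cup\{p\}$, put
$$\mathcal E_k=\big\{u:\ \|u-\hat u_k\|\le n^{-1/3},\ \|\hat\Sigma_\mu^{-1/2}(u-\hat u_k)\|\le C_1\sqrt{m/n}\big\}.$$
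Let $\mathcal N_k$ be a maximal subset of $\mathcal E_k$ whose points are more than $4C_1(\hat\lambda_{m+1}+\mu)\sqrt{m/n}$ apart in the norm $\|\hat\Sigma_\mu^{1/2}\cdot\|$.

**Step 2: The low-noise slab.** Let $\mathcal F$ be an $m^{-r}$-net, in the supremum norm, of the Hölder ball of order $r$ and radius $L$. It can be chosen inside the ball with $\log|\mathcal F|\le Cm$ (van der Vaart and Wellner (1996), Theorem 2.7.1). A candidate is a pair
$$g^\circ=\sum_{k\in\mathcal S}f_k^\circ\{\Phi(\langle u_k^\circ,X\rangle)\},\qquad U^\circ=\langle u_p^\circ,X\rangle-z^\circ,$$
with $f_k^\circ\in\mathcal F$, $u_k^\circ\in\mathcal N_k$ and $z^\circ\in n^{-1}\mathbb Z\cap[-L,L]$. Put $H=Mh$. Call an observation a *miss* if $|U^\circ|\le H$ and $|y-g^\circ|>MH^\kappa$, and select a candidate with the fewest misses. Write it as $(\tilde g,U)$, where $\tilde g=\sum_k\tilde F_k(W_k)$, $W_k=\langle\tilde u_k,X\rangle$ and $\tilde F_k=\tilde f_k\circ\Phi$. The remaining steps use only observations in the *slab* $|U|\le H$.

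**Step 3: The components.** Fix $k\in\mathcal S$ and $|w|\le A_1$, where $A_1$ is specified in Step 4. Use the pseudo-responses $y^{(k)}=y-\sum_{l\ne k}\tilde F_l(W_l)$, and let $\bar r=\lceil r\rceil$.

For $0\le j\le\log_2m$, cut $[w,w+2^j/m]$ into $2\bar r$ equal intervals and keep every second one. In order of sample index, form as many disjoint $\bar r$-tuples as possible with one value of $W_k$ in each kept interval. Interpolate the pseudo-responses of each tuple by a polynomial of degree $\bar r-1$. Let $T_j$ be the median of the values of these polynomials at $w$, or zero if there is no tuple.

Following Goldenshluger and Nemirovski (1997), take the smallest $j$ for which the intervals $T_i\pm C_22^{ir}\delta$, $i\ge j$, intersect. Let $\hat F_k(w)$ be the midpoint of the intersection, truncated to $[-3L,3L]$. Set $\hat F_k=0$ outside $[-A_1,A_1]$.

**Step 4: The rotation.** Let $\mathcal K$ consist of the functions $w\mapsto f\{\Phi(c+Bw)\}$, with $f$ as in (C3) below, $|c|\le1/2$ and $|B-1|\le1/2$. This set is compact in the norm $\|F\|_\infty+\|F'\|_\infty$. Its members are bounded and nonconstant, so none has an affine derivative. Hence there is a finite set $\mathcal D$ of smooth, compactly supported functions $\psi$ with $\int\psi\varphi=0$ such that
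$$\max_{\psi\in\mathcal D}J_\psi(F)>2\quad\text{for all }F\in\mathcal K,\qquad\text{where }J_\psi(F)=-\int F\,(\psi\varphi)'.$$
Choose $A_1\ge2A+2$ so that $[-A_1,A_1]$ contains their supports. Let $\psi_k$ maximize $J_\psi(\hat F_k)$ over $\mathcal D$, and put
$$\hat J_k=\max\{1,J_{\psi_k}(\hat F_k)\},\qquad Y_k=U\Big\{y-\sum_l\hat F_l(W_l)\Big\}\psi_k(W_k)\prod_{l\ne k}\frac{1\{|W_l|\le1\}}{2\Phi(1)-1}.$$
Let $\bar Y_k$ be the average of $Y_k$ over the slab, or zero if the slab is empty. The estimator is
$$\hat g=\sum_{k\in\mathcal S}\hat F_k(W_k+\hat\theta_kU),\qquad\hat\theta_k=\frac{3\bar Y_k}{H^2\hat J_k}.\tag{2.2}$$

Step 2 searches exponentially many candidates. The estimator serves to establish the rate and is not meant as a practical algorithm.

## 3. Asymptotic Properties

Fix $\kappa\ge2$, $r>3/2$, $\beta>1$, and a constant $L$ that is sufficiently large in terms of $r$ and $\beta$. Let $\mathcal P$ be the class of laws (1.3) that satisfy the following conditions.

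**(C1) The predictor.** $X$ is a centered Gaussian element of $L_2[0,1]$. For all $k$, $L^{-1}k^{-\beta}\le\lambda_k\le Lk^{-\beta}$ and $\lambda_k-\lambda_{k+1}\ge L^{-1}k^{-1-\beta}$.

**(C2) The error.** For some $t_0\in[1/L,1-1/L]$, we have $L^{-1}|t-t_0|^\kappa\le\sigma(t)\le L|t-t_0|^\kappa$. Given $X$, $\epsilon$ has mean zero, variance at most $L$, and a density bounded by $L$.

**(C3) The components.** For $k\in\mathcal S$, $f_k$ lies in the Hölder ball of order $r$ and radius $L$ on $[0,1]$, and $\operatorname{var}f_k(\zeta_k)\ge1/L$.

The eigenvalue and smoothness assumptions are those of Zhang et al. (2021). The variance bound in (C3) corresponds to the signal strength in their Theorem 3. The essential change is that the density bound applies to the error after division by its scale.

### 3.1. Known scores

We begin with the benchmark.

**Theorem 1.** *If the estimator may depend on $\Sigma$, then*
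$$\inf_{\hat g}\sup_{\mathcal P}E\mathcal L(\hat g)\asymp h_1^{2\kappa}=n^{-2\kappa r/(\kappa+r)}.$$

### 3.2. Estimated scores

The next theorem is the main result.

**Theorem 2.** *If $\Sigma$ is unknown, then*
$$\inf_{\hat g}\sup_{\mathcal P}E\mathcal L(\hat g)\asymp h^{2\kappa}+\frac{h^{2\kappa-3}}n,\qquad h\asymp\max(h_1,h_2),$$
*and (2.2) attains this rate. The lower bound holds even when it is known that $\sigma(t)=|t-1/2|^\kappa$ and that $\epsilon$ is standard normal and independent of $X$.*

The rates in Theorems 1 and 2 agree exactly when $h_1\ge h_2$ and $nh_1^3\ge1$. Solving these inequalities gives the following.

**Corollary 1.** *Over $\mathcal P$, the known-score rate is attainable with unknown $\Sigma$ if and only if $\kappa\ge2r$ and $2\kappa\beta\ge(2\kappa-1)r$. For $\kappa=2$ it is never attainable, and the minimax rate is*
$$n^{-(2r+2)/(r+2)}+n^{-(4\beta+3)/(2\beta+3)}.$$

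**Remark 1.** The rate can be read as follows. About $m$ observations lie within $h$ of the contact hyperplane, and they have noise of order $\delta$. They determine the components up to $m^{-r}$. They also correct the first $m$ coordinates of each sample eigenfunction, leaving a score error of order $(m^{1-2\beta}/n)^{1/2}$. This explains (2.1) and the term $\delta^2$. A rotation by $\theta$ changes $g$ by order $\theta h$ in the slab, so it is hidden until $\theta h$ exceeds $\delta/\sqrt m$. This explains the term $\delta^2/(mh^2)=h^{2\kappa-3}/n$.

### 3.3. Estimators that are additive in the sample scores

The rate in Theorem 2 is $o(n^{-1})$. Improving the smoother, the weights or the penalty cannot produce it. Here $\hat\phi_j$ denotes the $j$th sample eigenfunction of all $n$ curves.

**Theorem 3.** *Let $s_n=o(n)$ and $\hat g(x)=\sum_{j\le s_n}\hat f_j(\langle x,\hat\phi_j\rangle)$, where the functions $\hat f_j$ depend on the data in any way. There are a fixed law in $\mathcal P$ and a constant $c>0$, not depending on the estimator, such that $\liminf_nP\{\mathcal L(\hat g)\ge c/n\}\ge1/2$.*

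## 4. The Heteroscedastic Example

The response equation (1.2) has $\kappa=2$, and the eigenvalues in that simulation decay with $\beta=2$. For centered, fully observed curves of infinite rank, our results give the following worst-case rates over the corresponding class.

| | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| Classical rate $n^{-2r/(2r+1)}$ | $n^{-4/5}$ | $n^{-6/7}$ | $n^{-8/9}$ |
| Lower bound of Theorem 3 | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| Minimax rate, unknown $\Sigma$ | $n^{-3/2}$ | $n^{-11/7}$ | $n^{-11/7}$ |
| Minimax rate, known $\Sigma$ | $n^{-2}$ | $n^{-12/5}$ | $n^{-8/3}$ |

With unknown eigenfunctions, smoothness beyond $r=8/3$ brings no further gain in the rate.

## 5. Conclusion

In model (1.3), contact between the conditional quantiles permits rates faster than $n^{-1}$, and Corollary 1 says exactly when unknown eigenfunctions slow them down. This does not contradict Zhang et al. (2021), whose density condition excludes contact.

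Our lower bounds also apply to the loss with $A=\infty$, but the upper bounds are proved only for finite $A$. Step 4 uses the zero conditional mean of the error, so the rate under a quantile restriction alone remains open. We also leave open the cases $q=1$ and $\kappa<2$, discretely observed curves, adaptation, and efficient computation.

## Supplementary Material

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the fixed parameters. We write $\|\cdot\|_2$ for the $L_2$ norm of a random variable.

### S1. Upper bounds in Theorems 1 and 2

We use the following result of Koltchinskii and Lounici (2017). For $n$ independent centered Gaussian elements with covariance $\Gamma$, and $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat\Gamma-\Gamma\|\le C\|\Gamma\|(\sqrt x+x),\qquad x=(\operatorname{tr}\Gamma/\|\Gamma\|+t)/n.\tag{S1}$$
The class $\mathcal P$ is invariant under sign changes of the eigenfunctions, so we assume $\langle\hat\phi_k,\phi_k\rangle\ge0$.

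**Lemma 1.** *With probability at least $1-e^{-m}-e^{-n^{1/4}}$, the following hold for all $k\in\mathcal S\cup\{p\}$: $\log|\mathcal N_k|\le Cm$; every $u\in\mathcal N_k$ has $\|u-u_k\|\le2n^{-1/3}$; and some $u\in\mathcal N_k$ has $\|\langle u-u_k,X\rangle\|_2\le C\delta$.*

*Proof.* Let $\Xi=\hat\Sigma-\Sigma$. By (C1), $\operatorname{tr}(\Sigma\Sigma_\mu^{-1})\le Cm$. Apply (S1) to $X$ with $t=n^{1/4}$, and to $\Sigma_\mu^{-1/2}X$ with $t=m$. With the stated probability,
$$\|\Xi\|\le Cn^{-3/8},\qquad\|\Sigma_\mu^{-1/2}\Xi\Sigma_\mu^{-1/2}\|\le C\sqrt{m/n}.$$
In particular, $\Sigma_\mu/2\preceq\hat\Sigma_\mu\preceq2\Sigma_\mu$ and $\|\Xi\|+\|\Sigma_\mu^{-1/2}\Xi\|\le C\sqrt{m/n}$.

Since $k$ is fixed, $|\hat\lambda_k-\lambda_j|\ge c$ for $j\ne k$, and
$$\langle\hat\phi_k,\phi_j\rangle=\langle\Xi\hat\phi_k,\phi_j\rangle/(\hat\lambda_k-\lambda_j).\tag{S2}$$
Together with $|\hat\lambda_k-\lambda_k|\le\|\Xi\|$, this gives $\|\hat u_k-u_k\|\le C\|\Xi\|$ and $\|\Sigma_\mu^{-1/2}(\hat u_k-u_k)\|\le C\sqrt{m/n}$. Thus $u_k\in\mathcal E_k$, which proves the second claim. By maximality, some $u\in\mathcal N_k$ has $\|\Sigma^{1/2}(u-u_k)\|\le C\mu\sqrt{m/n}\le C\delta$.

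Finally, $\hat\Sigma_\mu^{1/2}(\mathcal E_k-\hat u_k)$ lies in an ellipsoid with semi-axes $a_j=C_1(\hat\lambda_j+\mu)\sqrt{m/n}$. The images of $\mathcal N_k$, projected on the first $m$ axes, are more than $2a_{m+1}$ apart. Comparing volumes,
$$|\mathcal N_k|\le\prod_{j\le m}\frac{2a_j}{a_{m+1}}\le\prod_{j\le m}C(m/j)^\beta\le e^{Cm}.\qquad\square$$

We now work on the event of Lemma 1. For a new curve, $(W,U)$ is Gaussian with covariance $I+O(n^{-1/3})$. Regressing $Z_k$ on this vector gives
$$Z_k=c_k+B_k(W_k+\theta_kU+D_k),\qquad D_k=\sum_{l\ne k}B_{kl}W_l+R_k.\tag{S3}$$
Here $R=(R_k)$ is centered Gaussian and independent of $(W,U)$. All of $c_k$, $B_k-1$, $\theta_k$, $B_{kl}$ and $\|R_k\|_2$ are $O(n^{-1/3})$.

Put $\bar F_k(w)=f_k\{\Phi(c_k+B_kw)\}\in\mathcal K$ and $\bar g=\sum_k\bar F_k(W_k)$. Since $r>3/2$,
$$g=\bar g+\sum_k\bar F_k'(W_k)(\theta_kU+D_k)+O\Big(\sum_k|\theta_kU+D_k|^{3/2}\Big).\tag{S4}$$

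Let $\tilde P$ be the law of $(y,X)$ given $|U|\le H$. Let $\nu$ be the law under which $W\sim N(0,I_q)$ and $U\sim\mathrm{Unif}[-H,H]$ are independent, with the law of $(y,X)$ given $(W,U)$ unchanged. The Gaussian density formula gives
$$d\tilde P/d\nu=1+O(n^{-1/3}+H)\quad\text{uniformly for bounded }W.\tag{S5}$$
Hence the total variation distance between $\tilde P$ and $\nu$ tends to zero. The same calculation applies conditionally on $W_k=w$, uniformly for bounded $w$.

**Lemma 2.** *For every sufficiently small $\alpha>0$, there are $M$ and $C$ such that, with probability at least $1-2e^{-m}$ over the second subsample:*

(i) $h|\theta_k|+\sum_{l\ne k}|B_{kl}|+\|R_k\|_2\le C\delta$ *for all* $k\in\mathcal S$;

(ii) $E\{(y-\bar g)^2\mid W,U\}\le C\delta^2(1+|W|)^{2\kappa}$ *when* $|U|\le H$;

(iii) $\nu(|\bar g-\tilde g|\le C\delta)\ge1-2\alpha$.

*Proof.* Until $M$ is fixed, the constants do not depend on it. Put $z_0=\Phi^{-1}(t_0)$. Every candidate slab has probability of order $H$.

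By Lemma 1 and (2.1), some candidate has component and score errors $O(\delta)$ and $\|U^\circ-(Z_p-z_0)\|_2\le Ch$. Regression on $U^\circ$ shows that any affine functional $D$ of $X$ has $E(|D|^j\mid|U^\circ|\le H)\le C_j\|D\|_2^j$. So this candidate has $E\{(y-g^\circ)^2\mid|U^\circ|\le H\}\le CH^{2\kappa}$, and its miss probability is at most $CH/M^2$.

A binomial count $N$ satisfies $EN/2-t\le N\le2EN+t$ with probability at least $1-2e^{-t}$. Take $t=Cm$ and a union bound over the candidates. The selected candidate then has miss probability at most $CH/M^2+Ch\le CH/M$. Therefore
$$\nu(|y-\tilde g|>MH^\kappa)\le C/M.$$

Suppose that $P(|y-\tilde g|\le MH^\kappa\mid X)\ge1/2$. The density bound in (C2) gives $\sigma\le4LMH^\kappa$, and the variance bound gives $|g-\tilde g|\le MH^\kappa+2\sqrt L\,\sigma$. By Markov's inequality, we can therefore fix $M$ so that
$$\nu(\sigma\le C\delta,\ |g-\tilde g|\le C\delta)\ge1-\alpha.\tag{S6}$$

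(i) Let $\eta=\max_k(H|\theta_k|+\sum_l|B_{kl}|+\|R_k\|_2)$, which tends to zero. Let $(W^*,U^*,R^*)$ be an independent copy under $\nu$. We apply two kinds of differences to $g-\tilde g$. Both annihilate additive functions of $W$, and in particular $\bar g-\tilde g$.

First, replace $(U,R)$ by $(U^*,R^*)$ and subtract. The linear term of (S4) becomes
$$\sum_k\bar F_k'(W_k)\{\theta_k(U-U^*)+R_k-R_k^*\}.$$
By compactness of $\mathcal K$, $\operatorname{var}\bar F_k'(W_k)\ge c$. So the second moment of this expression is at least $c\sum_k(H^2\theta_k^2+\|R_k\|_2^2)$.

Second, take the mixed difference in $W_k$ and $W_l$. The linear term becomes
$$B_{kl}\{\bar F_k'(W_k)-\bar F_k'(W_k^*)\}(W_l-W_l^*)+B_{lk}\{\bar F_l'(W_l)-\bar F_l'(W_l^*)\}(W_k-W_k^*).$$
The part of $\bar F_k'$ that is orthogonal to affine functions in $L_2(\varphi)$ has norm at least $c$, again by compactness. Its contribution is orthogonal to the rest of the display. So the second moment is at least $cB_{kl}^2$.

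One of these differences thus has $L_2$ norm at least $c\eta$, and all have $L_4$ norm at most $C\eta$, with constants free of $M$. By the Paley–Zygmund inequality, that difference exceeds $c\eta/2$ in modulus with probability at least $c_0$, where $c_0>0$ is also free of $M$. The remainder in (S4) has $L_2$ norm $O(\eta^{3/2})=o(\eta)$. By (S6), the same difference of $g-\tilde g$ is at most $4C\delta$ in modulus with probability at least $1-4\alpha$. If $8\alpha<c_0$, this forces $\eta\le C\delta$.

(ii) Regression on $(W,U)$ gives $Z_p-z_0=aU+N_0$, where $|a|\le2$ and $N_0$ is an affine function of $W$ plus an independent Gaussian variable. By (S6) and (C2), $\nu(|N_0|\le Ch)\ge3/4$. As $N_0$ is Gaussian under $\nu$, its mean and standard deviation are $O(h)$. Hence $E(\sigma^2\mid W,U)\le C\delta^2(1+|W|)^{2\kappa}$ in the slab. Combining this with (i) and $|g-\bar g|\le C\sum_k|\theta_kU+D_k|$ proves (ii).

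(iii) By (i), $E_\nu(g-\bar g)^2\le C\delta^2$. Now use Chebyshev's inequality and (S6). $\square$

Fix $\alpha$ small enough that also $12\bar r\alpha\le1$ and $2(q+1)\alpha<1$. Condition on the first two subsamples, on the events of Lemmas 1 and 2.

**Lemma 3.** *There are constants $\gamma_k$ with $|\sum_k\gamma_k|\le C\delta$ such that*
$$\Delta^2:=\delta^2+\sum_k\int_{-A_1}^{A_1}(\hat F_k-\bar F_k-\gamma_k)^2\quad\text{satisfies}\quad E\Delta^2\le C\delta^2.$$

*Proof.* In Lemma 2(iii), fix a value of $W_k$ at which the conditional probability is at least $1-2\alpha$. This gives $\gamma_k$ with $|\gamma_k|\le2L$ and
$$\nu\Big\{\Big|\sum_{l\ne k}(\bar F_l-\tilde F_l)(W_l)-\gamma_k\Big|\le C\delta\Big\}\ge1-2\alpha.$$
These $q$ events and the event in (iii) have a common point. Summing over $k$ at that point gives $|\sum_k\gamma_k|\le C\delta$.

By Lemma 2(ii) and the conditional form of (S5), uniformly in $|w|\le A_1+1$,
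$$\tilde P\{|y^{(k)}-\bar F_k(w)-\gamma_k|>C\delta\mid W_k=w\}\le3\alpha.$$
At scale $j$, each kept interval contains on average at least $c2^j$ slab observations. So there are at least $c2^j/2$ tuples, except with probability $C\exp(-c'2^j)$.

Given the values of $W_k$ in the slab, the tuples are independent, and each has all its errors below $C\delta$ with probability at least $3/4$. The interpolation nodes are separated, so the Lagrange weights are bounded. The Taylor error is at most $C(2^j/m)^r\le C2^{jr}\delta$. Hoeffding's inequality now gives, for large $C_2$,
$$P\{|T_j-\bar F_k(w)-\gamma_k|>C_22^{jr}\delta\}\le C\exp(-c2^j).$$
If no such failure occurs at any scale $i\ge j$, the error of $\hat F_k(w)$ is at most $2C_22^{jr}\delta$. Its mean square is therefore at most $C\delta^2\sum_{j\ge0}4^{jr}\exp(-c2^j)+Ce^{-cm}\le C\delta^2$. Integrating over $w$ completes the proof. $\square$

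**Lemma 4.** *Given the first three subsamples, $E(\hat\theta_k-\theta_k)^2\le C\Delta^2\{1+1/(mh^2)\}$.*

*Proof.* The variable $Y_k$ vanishes unless all $|W_l|\le A_1$. By Lemmas 2(ii) and 3, its second moment is at most $Ch^2\Delta^2$ under both $\tilde P$ and $\nu$. By (S5), its two means differ by at most $C(n^{-1/3}+h)h\Delta$.

We compute its mean under $\nu$ from (S4). The noise has conditional mean zero. The variable $U$ has mean zero and is independent of $(W,R)$, and $E_\nu\psi_k(W_k)=0$. Apart from the remainder, only the term in $\theta_k$ survives:
$$E_\nu Y_k=\theta_kJ_{\psi_k}(\bar F_k)H^2/3+O(h\delta^{3/2}).$$
Also $|\hat J_k-J_{\psi_k}(\bar F_k)|\le C\Delta$, because $J_\psi$ annihilates constants and the truncation at one is active only if $\Delta\ge c$.

The number $N$ of slab observations has $E(N^{-1};N\ge1)\le C/m$ and $P(N=0)\le e^{-cm}$. Hence
$$E(\hat\theta_k-\theta_k)^2\le C\Delta^2\Big\{\frac1{mh^2}+\frac{n^{-2/3}+\delta}{h^2}+1\Big\}.$$
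Our ranges of $\kappa,r,\beta$ give $\delta\le Cn^{-4/5}$. Finally, $n^{-2/3}=(1/m)^{2/3}(h^2)^{1/3}\le1/m+h^2$. $\square$

*Completion of the upper bounds.* By (S3), $W_k+\hat\theta_kU=(Z_k-c_k)/B_k+G_k$, where $G_k=(\hat\theta_k-\theta_k)U-D_k$. For a new curve, the left side has a bounded density. It lies in $[-A_1,A_1]$ when $|Z_k|\le A$ and $|G_k|\le1$. Since $\hat g$ is bounded and $P_X(|G_k|>1)\le E_XG_k^2$,
$$\mathcal L(\hat g)\le C\Delta^2+C\sum_kE_XG_k^2\le C\Delta^2+C\sum_k(\hat\theta_k-\theta_k)^2.$$
Lemmas 3 and 4 bound the risk by $C\{\delta^2+\delta^2/(mh^2)\}$. The exceptional events of Lemmas 1 and 2 contribute less than any power of $1/n$. This is the upper bound in Theorem 2.

For Theorem 1, take $m=\lceil nh_1\rceil$, $\mathcal N_k=\{u_k\}$ and $\hat\theta_k=0$. Then $\theta_k=D_k=0$, and Lemmas 2 and 3 give the bound $C\delta^2$. $\square$

### S2. Lower bounds in Theorems 1 and 2

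We write $1$ and $2$ for two members of $\mathcal S$; their positions in the spectrum play no role. Take $\sigma(t)=|t-1/2|^\kappa$ and independent standard normal errors.

Fix an orthonormal basis $(e_j)$, and put $\lambda_j=j^{-\beta}$ and $z_j=\lambda_j^{-1/2}\langle X,e_j\rangle$. The base model has eigenpairs $(\lambda_j,e_j)$ and components $f_k(t)=t$. Let $P_0$ be the law of its curve. Put
$$\theta_n^2=h^{2\kappa-3}/n=\delta^2/(mh^2),\qquad\text{so that }\theta_n\le h/\sqrt m.$$
Let $T_\theta$ be the rotation of the plane of $e_1,e_p$ with $T_\theta e_1=e_1\cos\theta+e_p\sin\theta$. We perturb the base model by this rotation and by a nuisance parameter $a$.

**Family I, used when $h_1\ge h_2$.** Here $\delta\asymp m^{-r}$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. For $a\in(-1,1)^{2m}$, set $\phi_j=T_\theta e_j$ and
$$f_k(t)=t+\delta\sum_{j=1}^ma_{kj}\chi(mt-j),\qquad k=1,2.$$

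**Family II, used when $h_2>h_1$.** Here $\delta^2\asymp m^{1-2\beta}/n$. For $a\in\mathbb R^m$, put
$$b=\delta\sqrt{\lambda_1/m}\sum_{j=1}^ma_j\lambda_{m+j}^{-1/2}e_{m+j},\qquad\rho=(1+\|b\|^2)^{1/2},\qquad u=\frac{e_1+b}\rho.$$
The rotation
$$O_b=I-\frac{(e_1+u)(e_1+u)^T}{1+1/\rho}+2ue_1^T$$
takes $e_1$ to $u$. Set $\phi_j=T_\theta O_be_j$, give $\phi_1$ the eigenvalue $\lambda_1/\rho^2$, and leave the rest of the base model unchanged. Then
$$Z_1=\lambda_1^{-1/2}\langle X,T_\theta e_1\rangle+\frac\delta{\sqrt m}\sum_{j=1}^ma_jz_{m+j},\qquad\|\partial b/\partial a\|^2\le\frac{Cm^{-\beta}}n.\tag{S7}$$

Call $(\theta,a)$ *admissible* if $|\theta|\le\theta_n$ and $|a|^2\le2m$. Admissible parameters give laws in $\mathcal P$. In both families $\phi_p=T_\theta e_p$. With $x_1=\langle X,T_\theta e_1\rangle$ and $X$ held fixed,
$$\partial_\theta Z_1=(\lambda_p/\lambda_1)^{1/2}Z_p,\qquad\partial_\theta Z_p=-\lambda_p^{-1/2}x_1.\tag{S8}$$
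Moreover, $Z_p$ is independent of $(x_1,Z_1,Z_2,z_{m+1},\dots,z_{2m})$.

Let $P_{\theta,a}$ be the law of one curve, and $\ell$ its negative log density with respect to $P_0$. In Family I, this law is the one obtained from Family II at $a=0$.

**Lemma 5.** *In Family II, for all $\theta$ and $a$:*

(i) $\|\nabla_a^2\ell(x)\|\le C(1+\|x\|^2)/n$ *and* $\mathrm{KL}(P_{\theta,a},P_{\theta,0})\le C|a|^2/n$;

(ii) $E(\partial_\theta\ell)^2\le C(1+|a|^2/n)$;

(iii) *the covariance $\Gamma$ of $(z_{m+1},\dots,z_{2m})$ has $\|\Gamma\|\le C(1+|a|^2/n)$, and $\Gamma\succeq I/2$ for admissible parameters.*

*Proof.* Put $x'=T_\theta^Tx$. Up to terms free of $a$,
$$\ell=\frac{\langle x',e_1+b\rangle^2}{2\lambda_1}-\log\rho+\sum_{j=m+1}^{2m}\frac{\langle x',O_be_j\rangle^2}{2\lambda_j}.$$
The first two directional derivatives of $u$, $O_b$ and $\log\rho$ in $b$ are bounded, uniformly in $b$ and $m$. So $\|\nabla_b^2\ell\|\le Cm^\beta(1+\|x\|^2)$, and (S7) gives the Hessian bound. The divergence bound follows by Taylor expansion at $a$, where the score has mean zero.

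For (ii), let $\Omega$ be the inverse covariance of $x'$ on the finitely many coordinates involved. Then $\partial_\theta\ell=x_p'(\Omega x')_1-x_1'(\Omega x')_p$. The variance of $(\Omega x')_j$ is $\Omega_{jj}$. We have $\Omega_{pp}=1/\lambda_p$ and $\Omega_{11}\le C(1+m^\beta\|b\|^2)$, and $m^\beta\|b\|^2\le C|a|^2/n$.

For (iii), let $\xi=(\langle X,\phi_j\rangle)_{m<j\le2m}$. Then
$$(\langle X,e_j\rangle)_{m<j\le2m}=\langle X,\phi_1\rangle\,b/\rho+\{I-bb^T/(\rho+\rho^2)\}\xi,$$
and the two terms are independent. The claims follow because $\lambda_{m+1}/\lambda_{2m}$ is bounded and $\|b\|\to0$ uniformly over admissible parameters. $\square$

Let $\mathcal C=\{\max_{k\in\mathcal S}|z_k|\le1/2\}$. Uniformly over admissible parameters, $P_{\theta,a}\to P_0$ in total variation, and $Z_k-z_k\to0$ in $P_0$-probability for $k\in\mathcal S$. Consider two admissible models with locations $g,g'$ and losses $\mathcal L,\mathcal L'$. Integrating against the minimum of their two curve laws shows that, for fixed $c>0$ and every function $\hat g$,
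$$P_0(\mathcal C,\ |g-g'|\ge t)\ge c\quad\Longrightarrow\quad\mathcal L(\hat g)+\mathcal L'(\hat g)\ge ct^2/4.\tag{S9}$$

**Lemma 6.** *In either family with $\theta=0$, the minimax risk is at least $c\delta^2$.*

*Proof.* Fix a small $t>0$. In Family II, let $a\in\{0,t\}^m$. In Family I, let $a_{1j}\in\{0,t\}$ for $j\in4\mathbb Z\cap[0.4m,0.6m]$, and set the other entries to zero.

The Varshamov–Gilbert bound gives $e^{cm}$ such vectors that differ pairwise in at least $cm$ entries (Tsybakov (2009), Lemma 2.9). Any two satisfy $P_0(\mathcal C,|g-g'|\ge ct\delta)\ge c$. In Family I, this holds because the bumps are disjoint. In Family II, it holds because the difference of the two scores is Gaussian with standard deviation at least $ct\delta$ and is independent of $\mathcal C$.

Let $g_0$ be the base location. Let $Q$ be the law under which $X\sim P_0$ and $y\mid X\sim N(g_0,\sigma^2+t^2\delta^2)$. Under each hypothesis, $g-g_0$ is independent of $\sigma=\sigma(\zeta_p)$ and has second moment at most $Ct^2\delta^2$. So the divergence of one observation from $Q$ is at most
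$$\frac{Ct^2m}n+\frac12E\log\Big(1+\frac{t^2\delta^2}{\sigma^2}\Big)+CE\frac{t^2\delta^2}{\sigma^2+t^2\delta^2}\le C(t^2+t^{1/\kappa})h,$$
where we used $\int\log(1+|x|^{-2\kappa})dx<\infty$. The mutual information between a uniformly chosen hypothesis and the sample is thus at most $C(t^2+t^{1/\kappa})m$. For small $t$, Fano's inequality and (S9) prove the claim. $\square$

Family I with $\theta=0$ has a fixed covariance. Applying Lemma 6 to it with $m=\lceil nh_1\rceil$, whatever the value of $h_2$, proves the lower bound in Theorem 1.

For the rotation we use independent priors. Let $\theta/\theta_n$ have density proportional to $(1-t^2)^4$ on $(-1,1)$. In Family I, give each entry of $a$ that same density. In Family II, take $a\sim N(0,I_m)$.

**Lemma 7.** *Under these priors, every estimator satisfies $E(\hat\theta-\theta)^2\ge c\theta_n^2$.*

The proof adapts the van Trees argument (Gill and Levit (1995)), which Wahl (2022) developed for rotations of eigenvectors. Because the Fisher information is infinite here, we move the nuisance parameter and the unobserved errors together with $\theta$.

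*Proof.* **(a) Integration by parts.** Let $\mathbf X$ denote the $n$ curves, $\omega=(a,\epsilon_1,\dots,\epsilon_n)$, and $\pi$ the joint density of $(\theta,\omega,\mathbf X)$. Regard each $y_i$ as a function of these variables. We shall find a set $\mathcal G$ of designs with $P(\mathcal G)\ge1/2$ and, for $\mathbf X\in\mathcal G$, a vector field $V=(v,\eta_1,\dots,\eta_n)$ in $\omega$ such that
$$\partial_\theta y_i+V^T\nabla_\omega y_i=0\qquad\text{for all }i.\tag{S10}$$
The field is measurable in $\theta$. For almost every $(\theta,\mathbf X)$ it is smooth in $\omega$, with derivatives of polynomial growth.

Put $\Lambda=\operatorname{div}V+V^T\nabla_\omega\log\pi$. By approximation in $L_2$, we may assume that $\hat\theta$ is bounded and smooth in the responses, with bounded gradient. Integrate by parts in $\theta$ and in $\omega$. The derivatives of $\hat\theta$ cancel by (S10), which leaves
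$$E\{(\hat\theta-\theta)(\partial_\theta\log\pi+\Lambda)1_{\mathcal G}\}=P(\mathcal G).$$
Lemma 5(ii) gives $E(\partial_\theta\log\pi)^2\le C(\theta_n^{-2}+n)\le C\theta_n^{-2}$. Two further integrations by parts in $\omega$ give the standard identity
$$E(\Lambda^2\mid\theta,\mathbf X)=E\big[-V^T(\nabla_\omega^2\log\pi)V+\operatorname{tr}\{(D_\omega V)^2\}\mid\theta,\mathbf X\big].\tag{S11}$$
There are no boundary terms, since the priors vanish to fourth order or have Gaussian tails. By the Cauchy–Schwarz inequality, it suffices to prove $E(\Lambda^21_{\mathcal G})\le C\theta_n^{-2}$.

Let $c_*=10^{-3}$, $\mathcal I=\mathcal I(\theta)=\{i:|Z_{ip}|\le c_*h\}$, $\sigma_i=\sigma(\zeta_{ip})$ and $d_i=\partial_\theta y_i$. By (S8) and $\kappa\ge2$,
$$|\partial_\theta\sigma_i|\le C|x_{i1}|\min(1,|Z_{ip}|)^{\kappa-1},\qquad|d_i|\le\bar d_i:=C|Z_{ip}|(1+|x_{i1}\epsilon_i|).$$
In (b) and (c), we solve (S10) for $i\in\mathcal I$ on an event $\mathcal G_\theta$. Both this event and the solution involve only the observations in $\mathcal I$. Expectations in (b)–(d) are restricted to $\mathcal G_\theta$.

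**(b) The slab in Family I.** For $k=1,2$, join $i,i'\in\mathcal I$ by an edge of color $k$ if $|\zeta_{ik}-\zeta_{i'k}|\le3/m$. Let $\mathcal G_\theta$ be the event that every nonempty subset of $\mathcal I$ contains a point which, in one of the two colors, has no neighbor in that subset.

Let $G$ have rows $\delta^{-1}\nabla_ay_i$, $i\in\mathcal I$. Its entries are $\chi(m\zeta_{ik}-j)$. On $\mathcal G_\theta$, remove the points one at a time. When $i$ is removed for having no neighbor of color $k$, select the column $(k,\lceil m\zeta_{ik}\rceil)$. This column equals one in row $i$. It vanishes in all rows removed later and in all rows from other connected components.

The selected columns therefore form a block diagonal matrix, with one unit triangular block per component and entries in $[0,1]$. For a block of size $N$, the entrywise modulus of the inverse has norm at most $2^N$. Solve $\delta Gv=-(d_i)_{i\in\mathcal I}$ using these columns, and put $\eta_i=0$ for $i\in\mathcal I$. Then (S10) holds on $\mathcal I$.

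Let $N_i$ be the size of the component of $i$. We have $|\nabla_ad_i|\le C\delta m|Z_{ip}|\le C\bar d_i$. Hence $|v_j|\le\bar v_j$ for a vector $\bar v$ free of $a$, and
$$|\bar v|^2+\|D_av\|_F^2\le C\delta^{-2}\sum_{i\in\mathcal I}4^{N_i}\bar d_i^2.$$
Counting trees rooted at $i$ gives
$$P(N_i\ge N\mid X_i,\epsilon_i,\theta)\le\binom{n-1}{N-1}N^{N-2}(12c_*h/m)^{N-1}\le(12ec_*)^{N-1}.$$
So $4^{N_i}$ has a bounded conditional mean, and
$$E(|\bar v|^2+\|D_av\|_F^2)\le Cnh^3/\delta^2=C\theta_n^{-2}.$$

In this family, $-\nabla_a^2\log\pi$ is diagonal with integrable entries, and $a$ is independent of $\bar v$. Thus the coordinates $(a,\epsilon_{\mathcal I})$ contribute at most $C\theta_n^{-2}$ to the mean of (S11).

**(c) The slab in Family II.** Let $G=(z_{i,m+j}/\sqrt m)_{i\in\mathcal I,j\le m}$, $\mathcal G_\theta=\{GG^T\succeq I/4\}$ and $G^+=G^T(GG^T)^{-1}$. For $i\in\mathcal I$, define
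$$w_i=\frac{-\partial_\theta\sigma_i}{\sigma_i+\delta\varphi(Z_{i1})},\qquad\eta_i=w_i\epsilon_i,\qquad v=G^+\big(\eta_i-\delta^{-1}\partial_\theta Z_{i1}\big)_{i\in\mathcal I}.$$
By (S7), the left side of (S10) is
$$\varphi(Z_{i1})\{\partial_\theta Z_{i1}+\delta(Gv)_i\}+\epsilon_i\partial_\theta\sigma_i+\sigma_i\eta_i=0.$$

The variable $\eta_i$ depends on $a$ only through $Z_{i1}$. So $\nabla_a\eta_i$ is $t_i$ times row $i$ of $G$, where $|t_i|\le\delta|Z_{i1}\eta_i|$. The Jacobian of $(v,\eta_{\mathcal I})$ in $(a,\epsilon_{\mathcal I})$ is
$$\begin{pmatrix}G^+\\I\end{pmatrix}\begin{pmatrix}\operatorname{diag}(t_i)\,G&\ \operatorname{diag}(w_i)\end{pmatrix}.$$
Since $GG^+=I$, its square has trace $\sum_{i\in\mathcal I}(t_i+w_i)^2$.

We bound the moments by integrating over $Z_{ip}$ first, using $\int|z|^{2\kappa-2}(|z|^\kappa+s)^{-2}dz=Cs^{-1/\kappa}$. Uniformly in $(\theta,a)$,
$$E\{w_i^2(1+Z_{i1}^2);\,i\in\mathcal I\mid\theta,a\}\le Ch^{-1}E\{x_{i1}^2(1+Z_{i1}^2)\varphi(Z_{i1})^{-1/\kappa}\mid\theta,a\}\le C/h.$$
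The last step uses Hölder's inequality and $E\varphi(Z_1)^{-3/4}<\infty$. Because $\kappa\ge2$, it follows that
$$E\Big[|v|^2+\sum_{i\in\mathcal I}\{\eta_i^2+(t_i+w_i)^2\}\Bigm|\theta,a\Big]\le C\Big(\frac nh+\frac{nh^3}{\delta^2}\Big)\le C\theta_n^{-2}.$$

The definition of $\mathcal G$ in (e) bounds $n^{-1}\sum_i\|X_i\|^2$. Lemma 5(i) then gives $\|\nabla_a^2\log\pi\|\le C$ on $\mathcal G$. So the coordinates $(a,\epsilon_{\mathcal I})$ again contribute at most $C\theta_n^{-2}$.

**(d) Outside the slab.** In both families, set $\eta_i=-(d_i+v^T\nabla_ay_i)/\sigma_i$ for $i\notin\mathcal I$. This completes (S10). No other coordinate of $V$ depends on this $\epsilon_i$. Its contribution to (S11) is therefore $\eta_i^2+(\partial_\theta\sigma_i/\sigma_i)^2$.

Since $E(Z_p^2/\sigma^2;|Z_p|>c_*h)\le Ch^{3-2\kappa}$, the terms in $d_i$ and $\partial_\theta\sigma_i$ have total mean at most $Cnh^{3-2\kappa}=C\theta_n^{-2}$.

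For the remaining term, condition on $\theta$, $a$, all the $Z_{ip}$, and the observations in $\mathcal I$. This fixes $v$. The bounded overlap of the bumps in Family I, or Lemma 5(iii) in Family II, gives
$$E(v^T\nabla_ay_i)^2\le C(1+|a|^2/n)\,\delta^2|v|^2/m.$$
This bound does not involve $Z_{ip}$, $i\notin\mathcal I$. Averaging over those variables, with $E(\sigma_i^{-2}\mid i\notin\mathcal I)\le Ch^{1-2\kappa}$ and $nh^{1-2\kappa}\delta^2/m=1$, bounds the total by $CE\{(1+|a|^2/n)|v|^2\}\le C\theta_n^{-2}$.

**(e) The set of designs.** Let $\mathcal G$ be the set on which $\mathcal G_{\theta'}$ holds for all $|\theta'|\le\theta_n$ and $n^{-1}\sum_i\|X_i\|^2\le2\sum_j\lambda_j$.

The parameter is admissible with probability tending to one, so fix an admissible $(\theta,a)$. With probability tending to one, the norm condition holds and $\max_i(|z_{i1}|+|z_{ip}|)\le\log n$. By (S8), changing $\theta$ to $\theta'$ then moves each $Z_{ip}$ by $O(\theta_n\log n)=o(h)$. Hence every $\mathcal I(\theta')$ is contained in $\mathcal I^+=\{i:|Z_{ip}|\le2c_*h\}$.

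In Family I, the scores $Z_{i1}$, $i\in\mathcal I^+$, move by $O(\theta_nh)=o(1/m)$. All the graphs are thus subgraphs of the graph on $\mathcal I^+$ defined at $\theta$ with threshold $4/m$. If some $\mathcal G_{\theta'}$ fails, we can walk with alternating colors until a vertex repeats. This produces a cycle of length $N\ge2$ in which the edges of each color form a forest. The expected number of such cycles is at most
$$2\sum_{N\ge2}(n\cdot2c_*h\cdot8/m)^N=2\sum_{N\ge2}(16c_*)^N<0.01.$$

In Family II, $|\mathcal I^+|\le4c_*m$ with probability tending to one. Given $\mathcal I^+$, its rows are independent $N(0,\Gamma/m)$ vectors, with $\Gamma\succeq I/2$. An $N\times m$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Taking $t=\sqrt m/10$ gives $GG^T\succeq I/4$ for $\mathcal I^+$, and hence for all its subsets.

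Thus $P(\mathcal G)\ge1/2$ in both families. $\square$

*Completion of the lower bound.* For admissible parameters, $E_0(g_{\theta,a}-g_{\theta,0})^2\le C\delta^2$. By (S8), $\partial_\theta g_{\theta,0}\ge c$ on $\mathcal C\cap\{1\le z_p\le2\}$. Chebyshev's inequality and (S9) therefore give, for any two admissible parameters,
$$(\theta-\theta')^2\le C\{\mathcal L(\hat g)+\mathcal L'(\hat g)+\delta^2\}.$$
Given $\hat g$, choose an admissible $(\hat\theta,\hat a)$ that minimizes its loss to within $\delta^2$. Then $(\hat\theta-\theta)^2\le C\{\mathcal L(\hat g)+\delta^2\}$ whenever the true parameter is admissible. The other parameters contribute $o(\theta_n^2)$ to the Bayes risk of $\hat\theta$.

Lemma 7 now gives $c\theta_n^2\le\sup_{\mathcal P}E\mathcal L(\hat g)+\delta^2$. Together with Lemma 6, this proves the lower bound $c(\delta^2+\theta_n^2)$ in Theorem 2. $\square$

### S3. Proof of Theorem 3

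Use the base model of Section S2. Adding zero components, we may assume that $s_n\to\infty$. For a new curve, let $\hat Z_j=\langle\hat u_j,X\rangle$, $j\le s_n$, and let $\Gamma$ be their covariance given the sample.

Apply (S1) as in Lemma 1, with $\mu=s_n^{-\beta}$ and $t=s_n$. It gives $|\langle\Xi u,u\rangle|\le o_p(1)\langle\hat\Sigma_\mu u,u\rangle$ uniformly in $u$. It also gives $\hat\lambda_{s_n}\ge\mu/2$ with probability tending to one. Hence $\|\Gamma-I\|=o_p(1)$.

For $k\in\mathcal S$, write $Z_k=\hat Z_k+\sum_jB_{kj}\hat Z_j+R_k$, with $R$ independent of $\hat Z$. Since $\|\hat u_k-u_k\|=O_p(n^{-1/2})$ for fixed $k$, we have $\sum_jB_{kj}^2+\|R_k\|_2^2=O_p(n^{-1})$. Moreover,
$$B_{1p}=\operatorname{cov}(Z_1-\hat Z_1,\hat Z_p)+o_p(n^{-1/2})=-(\lambda_p/\lambda_1)^{1/2}\langle\hat\phi_1,\phi_p\rangle+o_p(n^{-1/2}).$$
By (S2) and the central limit theorem, $\sqrt nB_{1p}$ has a nondegenerate normal limit. So, with probability at least $1/2$ for large $n$, the sample satisfies
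$$|B_{1p}|\ge c/\sqrt n,\qquad\sum_jB_{kj}^2+\|R_k\|_2^2\le C/n\quad(k\in\mathcal S),\qquad\|\Gamma-I\|=o(1).$$

Fix such a sample, and condition on $R$ and on $\hat Z_j$, $j\ne1,p$. With probability at least $c$ over these variables, three things hold throughout the square $(\hat Z_1,\hat Z_p)\in[1/4,1/2]^2$: the conditional density is at least $c$, $\max_{k\in\mathcal S}|Z_k|\le1$, and $Z_1\ge1/8$. On that square,
$$\frac{\partial^2g}{\partial\hat Z_1\partial\hat Z_p}=\varphi'(Z_1)B_{1p}+O(n^{-1})$$
has constant sign and modulus at least $c/\sqrt n$.

The mixed difference of $g$ with step $1/8$ therefore has modulus at least $c/\sqrt n$ on $[1/4,3/8]^2$. That of $\hat g$ is zero. Squaring and integrating gives $\mathcal L(\hat g)\ge c/n$. $\square$
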